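# ARBITRARILY FAINT BOUNDARIES PIN OPTIMAL 3-D HEIGHTFIELD SURFACES UNDER GAUSSIAN REGIONAL NOISE AND A QUADRATIC SMOOTHNESS PENALTY

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal region detection scores a region by an on-surface cost plus an in-region cost. We ask whether the optimum still finds a faint boundary when the in-region cost is pure noise. We consider 3-D images with real-valued heights, Gaussian white noise along the columns, a quadratic smoothness penalty, and a surface anchored on the true boundary at the rim of the domain. We prove that there is no contrast threshold. For every positive boundary strength and every noise level, the surface of maximum net-cost meets the boundary in a fixed positive fraction of the columns, with probability tending to one. The boundary may be a plane, or any graph whose mean squared slope is below a constant depending on the model parameters. This is the *random-field* interface in its critical dimension, where the reward for staying near the boundary and the expected price have the same order. Hwa and Nattermann predicted pinning in this marginal case in 1994, and we establish their prediction at zero temperature. The main idea is that on every scale the noise occasionally builds a *trap*, a well that is almost deep enough to capture the surface. A faint boundary springs the traps that it passes through, and the gains from different scales add up without bound.

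**Keywords:** Optimal surface; regional noise; self-closure; random-field interface; pinning

## 1. Introduction

This paper concerns the reliability of *optimal region detection* in noisy images. Graph-based methods compute a globally optimal region bounded by heightfield surfaces [9, 12, 13]. In Wu's formulation [12], the objective combines boundary information, carried by on-surface costs, with regional information, carried by in-region costs. One of his stated concerns is the bias that noise causes in the detected region.

The two kinds of information can conflict. Suppose that a faint membrane separates two tissues of equal mean intensity. The regional term then contains only noise. This noise accumulates over a volume, whereas the signal is confined to a surface. Does the global optimum follow the membrane or the noise?

We use the following model. The domain is $\mathcal D=\{0,\dots,N\}^2$, with interior $\mathcal D^\circ$ and rim $\partial\mathcal D$. Over each point stands a column, which is a copy of $\mathbb R$. A *heightfield surface* is a function $S:\mathcal D\to\mathbb R$, and it bounds the lower-half region beneath it. The true boundary is a heightfield surface $\psi$.

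The *on-surface cost* at height $z$ of column $x$ is $b(z-\psi(x))$. The profile $b\ge0$ is continuous, vanishes outside $[-w,w]$, and has *strength* $\mu=\int b>0$. The *in-region cost* is Gaussian white noise of level $\sigma>0$. Up to an irrelevant constant, its total below height $z$ in column $x$ is $\sigma B_x(z)$, where the $B_x$ are independent two-sided Brownian motions. For a stiffness $\alpha>0$, the *net-cost* is

$$\beta(S)=\sum_{x\in\mathcal D^\circ}\big[b(S(x)-\psi(x))+\sigma B_x(S(x))\big]-\frac\alpha2\,\mathcal E(S),\qquad \mathcal E(S)=\sum_{x\sim y}(S(x)-S(y))^2 .$$

The last sum is over the grid edges with an endpoint in $\mathcal D^\circ$. The **optimal surface** maximizes $\beta$ subject to $S=\psi$ on $\partial\mathcal D$.

The model departs from Ref. [12] in three ways. Heights are real and the rim is anchored. Smoothness is imposed by a convex penalty, as in Ref. [13], instead of a hard constraint. Finally, we study the net-cost, not a ratio. In the terms of Ref. [12], it is the parametric net-cost with the parameter equal to the common mean intensity.

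A first estimate does not decide the question. Keeping the surface within distance $h$ of a plane earns about $\mu/h$ per column from the boundary. Scaling arguments put the loss in the other two terms at $C/h$ per column. The exponents coincide, so this comparison succeeds only when $\mu$ is large, and it leaves room for a contrast threshold.

We prove that no threshold exists. Let $\bar\psi$ be the discrete harmonic function that agrees with $\psi$ on $\partial\mathcal D$, and call $\mathcal E(\psi-\bar\psi)/N^2$ the *bending* of $\psi$. The bending vanishes for planes and never exceeds the mean squared slope $\mathcal E(\psi)/N^2$. Theorem 1 states that for all $b,\sigma,\alpha$ there is $p>0$ with the following property. If the bending is at most $p$, then with probability $1-O(N^{-2/3})$ the optimal surface is within distance $w$ of $\psi$ in at least $pN^2$ columns.

The proof looks for local alternatives to the pure-noise optimum that are almost as good and are concentrated in a thin slab. To produce one, we dig a well above the surface and deepen it. A parametric argument finds a depth just before the surface jumps into the well. By a Gaussian change of measure, the noise digs such wells by itself at a rate that is bounded below on all scales. We then show that the traps of many scales can be used together.

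Earlier work on this question is mostly in statistical physics. Hwa and Nattermann [7] noted that their pinning criterion is inconclusive for the 3-D random-field interface, whose roughness exponent is exactly $2/3$. They predicted by a scaling argument that an arbitrarily weak planar defect still pins it. We know of no earlier proof.

The closest theorem is the solution of the slow bond problem by Basu, Sidoravicius and Sly [1]. It treats a marginal defect line in two exactly solvable planar models. We borrow from it the plan of averaging over the position of the defect and collecting gains from many scales. Their construction of alternative paths uses planarity and estimates from exact solutions, and neither is available here.

Without the boundary term, our model is the harmonic minimal surface in a Brownian environment, whose exponents were determined by Dembin, Elboim and Peled [4]. The shear identity (4) and its use with Green's functions come from Dembin, Elboim, Hadas and Peled [3]. Lemma 3 is a height bound of the kind obtained in Refs. [3, 4], and we prove it only for completeness. The decomposition by scales in Lemma 4 is in the spirit of the work of Otto, Palmieri and Wagner on curves [10]. The idea that rare favorable regions can govern a disordered system goes back to Griffiths [6]. Fluctuations of optimal surfaces with hard constraints and independent on-surface costs were studied by Dembin and Garban [5].

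## 2. The Optimal Surface in Pure Noise

Measuring heights in units of $(\sigma/\alpha)^{2/3}$ and dividing $\beta$ by a constant only replaces $b$ by another admissible profile. We therefore take $\sigma=\alpha=1$. Unless stated otherwise, surfaces vanish on $\partial\mathcal D$ and are extended by zero. Put

$$B(S)=\sum_{x\in\mathcal D^\circ}B_x(S(x)),\qquad W(S)=B(S)-\tfrac12\mathcal E(S),\qquad G=\max W .$$

Let $U$ be the maximizer, and call $G-W(S)$ the *deficit* of $S$. We write $\|S\|^2=N^{-2}\sum_xS(x)^2$, and $\mathcal E(\cdot,\cdot)$ for the bilinear form of $\mathcal E$. The letters $C,c$ denote positive absolute constants.

For a square $Q\subseteq\mathcal D$, define $W_Q$ and the normalized norm in the same way, with $Q$ in place of $\mathcal D$. Let $G_Q(y)$ and $U_Q^y$ be the maximum and the maximizer of $W_Q$ with constant rim value $y$.

The operator $-\Delta$ associated with $\mathcal E$ has the orthonormal eigenfunctions

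$$e_k(x)=\tfrac2N\sin\tfrac{\pi k_1x_1}N\sin\tfrac{\pi k_2x_2}N,\qquad 1\le k_1,k_2<N,$$

with eigenvalues $4|k|^2/N^2\le\lambda_k<8$. The Green's function $\Gamma_x$ satisfies $\mathcal E(S,\Gamma_x)=S(x)$. Expanding it in this basis gives $\mathcal E(\Gamma_x)\le C\log N$.

Since $\sum S^2\le N^2\mathcal E(S)/8$, we have

$$W(S)\le\sum_x\sup_z\big(B_x(z)-2z^2/N^2\big)-\tfrac14\mathcal E(S).$$

Each supremum is distributed as $N^{2/3}$ times a fixed variable with all moments. Hence maximizers exist and obey the crude bound

$$\|S\|=O(N^{4/3})\quad\text{in every }L^q(\mathbb P).\tag{1}$$

This remains true when a uniformly bounded on-surface cost is added. Maximizers are almost surely unique, as for any continuous Gaussian process with nondegenerate increments on a $\sigma$-compact metric space [8].

We use three standard Gaussian facts [2, 11]. Let $F$ be the maximum of $B(S)$ plus a deterministic function of $S$, and let $S^*$ attain it.

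- **Concentration.** If all admissible $S$ satisfy $\sum|S(x)|\le v$, then $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/2v}$.
- **The Poincaré inequality.** For $q\ge2$ and any set $A$ of columns,
$$\big\|F-\mathbb E[F\mid B_x,\ x\notin A]\big\|_{L^q}\le C_q\Big\|\Big(\sum_{x\in A}|S^*(x)|\Big)^{1/2}\Big\|_{L^q}.$$
- **The Cameron–Martin formula.** Let $\mathcal A'$ be the image of an event $\mathcal A$ under $B_x\mapsto B_x+V_x-V_x(0)$, where $\sum_x\int(V_x')^2<\infty$. Then
$$\mathbb P(\mathcal A')=\mathbb E\Big[1_{\mathcal A}\exp\Big(-\sum_x\int V_x'\,dB_x-\tfrac12\sum_x\int(V_x')^2\Big)\Big].$$

### 2.1. The self-closure and shear structures

The self-closure structure of Ref. [12] reflects the fact that unions and intersections of lower-half regions are again lower-half regions. Write $\vee$ and $\wedge$ for the pointwise maximum and minimum. Checking one edge at a time gives

$$W(S\vee T)+W(S\wedge T)\ge W(S)+W(T).\tag{2}$$

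The same inequality holds for $W_Q$ with arbitrary rim values. It also holds after adding any terms that each depend on a single column.

**Lemma 1.** *Let $Q$ be a square and $y$ a fixed height.*

*(a) Almost surely, every $S$ that maximizes $W_Q$ for its own rim values, and has $S\le y$ on $\partial Q$, satisfies $S\le U_Q^y$ on $Q$. The same holds with both inequalities reversed.*

*(b) Suppose that $S\ge y$ on $\partial Q$ and that $T$ has rim value $y$. Replacing $S$ by $S\vee T$ inside $Q$ changes $W$ by at least $W_Q(T)-W_Q(S\wedge T)$, which is at least $W_Q(T)-G_Q(y)$.*

*Proof.* For (a), the surface $S\wedge U_Q^y$ has the rim values of $S$. So (2) shows that $S\vee U_Q^y$ is optimal for the rim value $y$, and by uniqueness it equals $U^y_Q$. Part (b) is (2) together with the fact that $S\wedge T$ has rim value $y$. ∎

For a deterministic surface $\varphi$, let $B^\varphi_x(z)=B_x(z+\varphi(x))-B_x(\varphi(x))$. This *sheared* noise has the same law as $B$. A superscript $\varphi$ marks quantities computed from it. Expanding the square gives

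$$W(S+\varphi)=W^\varphi(S)+B(\varphi)-\mathcal E(S,\varphi)-\tfrac12\mathcal E(\varphi).\tag{3}$$

Applying this to $S-\varphi$ yields

$$W(S)+\mathcal E(S,\varphi)=W^\varphi(S-\varphi)+B(\varphi)+\tfrac12\mathcal E(\varphi)\le G^\varphi+B(\varphi)+\tfrac12\mathcal E(\varphi).\tag{4}$$

Combining (4) for $U$ with (3) for a surface $f$ gives

$$G-W(f+\varphi)\le G^\varphi-W^\varphi(f)+\mathcal E(f+\varphi-U,\varphi).\tag{5}$$

We will often take $\varphi(x)=y\chi(x/N)$, where $\chi:(0,1)^2\to[0,1]$ is smooth with compact support. Then $|\Delta\varphi|\le C_\chi|y|/N^2$, and summation by parts gives

$$|\mathcal E(f+\varphi-U,\varphi)|\le C_\chi|y|\,(\|f\|+|y|+\|U\|).\tag{6}$$

**Lemma 2.** *Let $x\in\mathcal D^\circ$ and $\zeta,u>0$. The probability that some $S$ of deficit at most $\zeta$ has $S(x)\le U(x)-u$ is at most $C\zeta u^{-2}\log N$.*

*Proof.* Put $s=2\zeta/u$, $\varphi=-s\Gamma_x$, and
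$$X=G^\varphi+B(\varphi)+\tfrac12\mathcal E(\varphi)-G+sU(x).$$
By (4), $X\ge W(S)-G+s(U(x)-S(x))$ for every $S$. Thus $X\ge0$ always, and $X\ge\zeta$ on the event in question. Symmetry gives $\mathbb EU(x)=0$, so $\mathbb EX=s^2\mathcal E(\Gamma_x)/2$. Now apply Markov's inequality. ∎

### 2.2. The height of the optimal surface

**Lemma 3.** *If $N$ is a power of two, then $\mathbb E\max_x|U(x)|\le CN^{2/3}$.*

*Proof.* Take $q=32$. Let $m$ be the larger of $N^{2/3}$ and $\max_x\|U(x)\|_{L^q}$, which is finite by (1). If $\varphi$ has support $A$, the planar Sobolev inequality $(\sum\varphi^2)^{1/2}\le\sum|\nabla\varphi|$ gives

$$\sum\varphi^2\le4|A|\,\mathcal E(\varphi).\tag{7}$$

We claim that

$$\|\mathcal E(U,\varphi)\|_{L^q}\le C\,\mathcal E(\varphi)^{1/2}(|A|m)^{1/4}.\tag{8}$$

Normalize so that $\mathcal E(\varphi)=1$, and put $t=(|A|m)^{1/4}\le m$. The variables $G$ and $G^{\pm t\varphi}$ have the same conditional expectation given the columns outside $A$. By the Poincaré inequality, their differences have $L^q$ norm at most $Ct^2$. The variance of $B(\pm t\varphi)$ is $t\sum|\varphi|\le2t|A|\le2t^4$. Applying (4) to $U$ and $\pm t\varphi$ proves (8).

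Next let $g$ be a surface with $\sum_{\mathcal D^\circ}|\Delta g|\le2$. For $0\le\lambda<\lambda'$, the slice $\varphi=(g-\lambda)^+\wedge(\lambda'-\lambda)$ satisfies
$$\mathcal E(\varphi)\le\mathcal E(g,\varphi)\le2(\lambda'-\lambda).$$
With $\lambda'=\lambda+16$, (7) gives $|\{g>\lambda+16\}|\le\frac12|\{g>\lambda\}|$. Slice both $g$ and $-g$ at the heights $0,\lambda,\lambda+16,\lambda+32,\dots$ and sum (8) over the slices. This gives

$$\|\mathcal E(U,g)\|_{L^q}\le Cm^{1/4}\big((\lambda N)^{1/2}+|\{|g|>\lambda\}|^{1/4}\big).$$

With $g=\Gamma_x$ and $\lambda=0$ we get $\|U(x)\|_{L^q}\le Cm^{1/4}N^{1/2}$. Hence $m\le CN^{2/3}$.

For $g=\Gamma_x-\Gamma_y$ and $r=|x-y|$, the eigenfunction expansion gives
$$\sum g^2\le C\sum_k\frac{|k|r}{N^3}\cdot\frac{N^4}{|k|^4}\le CrN.$$
Choosing $\lambda=(r/N)^{1/4}$ yields $\|U(x)-U(y)\|_{L^q}\le CN^{2/3}(r/N)^{1/8}$.

The subgrid of mesh $2^{-i}N$ has $O(4^i)$ neighboring pairs. The largest increment of $U$ over these pairs therefore has $L^q$ norm at most $CN^{2/3}4^{i/32}2^{-i/8}$. Summing over $i$ finishes the proof. ∎

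### 2.3. Roughness on smaller scales and the price of confinement

For $\ell=1,2,4,\dots$, let $P_\ell$ be the projection onto the eigenfunctions with $\lambda_k\le8/\ell^2$. Its rank is at most $2(N/\ell)^2$. Also, $P_1$ is the identity and $P_\ell=0$ for $\ell>N$. Define the norm

$$[S]=\max_\ell\ \ell^{1/3}N^{-1}\mathcal E(P_\ell S)^{1/2}.$$

Then $[P_\ell S]\le[S]$ and $\|(P_\ell-P_{2\ell})S\|^2\le\frac12[S]^2\ell^{4/3}$. Summing over the smaller scales gives

$$\|S-P_\ell S\|^2\le\tfrac12[S]^2\ell^{4/3}.\tag{9}$$

In particular, $\|S\|\le2[S]N^{2/3}$.

**Lemma 4.** *For each $\eta>0$ there is $A=A(\eta)$ such that, for every $N$, the following hold with probability at least $1-\eta$.*

*(a) Every $S$ of deficit at most $N^{4/3}$ has $[S]\le A$.*

*(b) For every $h\ge A$ there is a surface $f$ with $\|f\|\le h$, $[f]\le A$, and deficit at most $AN^2/h$.*

*Proof.* Fix a large $a$. Put $\mathcal K=\{S:[S]\le a\}$ and $E_\ell=a^2N^2\ell^{-2/3}$.

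The set $P_\ell\mathcal K$ contains a net $\mathcal N_\ell$ of mesh $a\ell^{2/3}/8$ with $\log|\mathcal N_\ell|\le C(N/\ell)^2$. Indeed, for $\ell'\ge\ell$ the component $(P_{\ell'}-P_{2\ell'})S$ lies in a ball of radius $a\ell'^{2/3}$ and dimension at most $2(N/\ell')^2$. Covering this ball to precision $ca\ell^{2/3}\ell/\ell'$ contributes $C(N/\ell')^2\log(2\ell'/\ell)$ to the logarithm.

For $S\in\mathcal K$, let $\varphi_\ell$ be a net point nearest to $P_\ell S$. By (9), $\|S-\varphi_\ell\|\le a\ell^{2/3}$. Moreover $[S-\varphi_\ell]\le2a$. Define

$$Z_\ell(\varphi)=\max\{W^\varphi(f):\ \|f\|\le a\ell^{2/3},\ [f]\le2a\}.$$

Its mean does not depend on $\varphi$. By concentration and a union bound, the following hold for all $\ell\le N$, outside an event of probability $Ce^{-ca^3}$:

- $|Z_\ell(\varphi)-\mathbb EZ_\ell(0)|\le E_\ell/200$ for all $\varphi\in\mathcal N_\ell\cup\{0\}$;
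- $B(\varphi)-B(\varphi')\le E_\ell/200$ for all $\varphi\in\mathcal N_\ell$ and $\varphi'\in\mathcal N_{2\ell}$ with $\|\varphi-\varphi'\|\le3a\ell^{2/3}$.

Telescoping gives $B(\varphi_\ell)\le3E_\ell/200$. Orthogonality gives
$$\mathcal E(S-\varphi_\ell)-\mathcal E(S)=\mathcal E(P_\ell S-\varphi_\ell)-\mathcal E(P_\ell S)\le E_\ell/8-\mathcal E(P_\ell S).$$
We also have
$$W(S)=B(\varphi_\ell)+W^{\varphi_\ell}(S-\varphi_\ell)+\tfrac12\big(\mathcal E(S-\varphi_\ell)-\mathcal E(S)\big).$$
Therefore, for all $S\in\mathcal K$ and $\ell\le N$,

$$W(S)\le Z_\ell(0)+E_\ell/10-\tfrac12\mathcal E(P_\ell S).\tag{10}$$

If $a/2<[S]\le a$, then $\frac12\mathcal E(P_\ell S)>E_\ell/8$ for some $\ell\le N$. Since $Z_\ell(0)\le G$, the deficit of $S$ exceeds $E_\ell/40>N^{4/3}$. Using this for $a=a_0,2a_0,4a_0,\dots$, with $a_0$ large in terms of $\eta$, proves (a).

For (b), take $a=a_0$ and the largest $\ell$ with $a_0\ell^{2/3}\le h$. If $\ell>N$, take $f=U$. Otherwise let $f$ attain $Z_\ell(0)$ and apply (10) to $U$. ∎

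An *$L$-grid* is a tiling of $\mathbb Z^2$ by the squares $x+\{0,\dots,L\}^2$, where $x$ ranges over a translate of $L\mathbb Z^2$. Neighboring squares share a side.

**Lemma 5.** *Let $L\le N$ be a power of two and let $f$ be a surface. The average over the $L^2$ different $L$-grids of $\sum_Q(\operatorname{osc}_{\partial Q}f)^2$ is at most $C[f]^2(N/L)^2L^{4/3}$.*

*Proof.* Let $e$ be a coordinate vector and let $r\le L$ be a power of two. Writing $f=P_rf+(f-P_rf)$ and using (9) gives
$$\sum_x|f(x+re)-f(x)|^2\le C[f]^2N^2r^{4/3}.$$
The oscillation of $f$ on the segment from $x$ to $x+Le$ is at most
$$2\sum_r\Big(\sum_{0\le i<L/r}|f(x+(i+1)re)-f(x+ire)|^2\Big)^{1/2}.$$
By Minkowski's inequality, its $\ell^2$ norm in $x$ is at most $C[f]N\sum_r(L/r)^{1/2}r^{2/3}\le C[f]NL^{2/3}$. Add the four sides, square, and divide by $L^2$. ∎

## 3. Our Multiscale Argument for an Arbitrarily Faint Boundary

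Sections 3.1–3.3 use $J$ widely separated scales $L=N^{10^{-k}}$, $k=1,\dots,J$. The number $J$ will be chosen last among the constants. Then $N\to\infty$ through values for which all these scales are powers of two.

To a scale $L$ we attach

$$u=L^{2/3},\qquad h=\rho u,\qquad \zeta=L^{1/5},\qquad n=(N/L)^2,$$

where $\rho\le1/4$ is a constant to be chosen. Thus $u$ is the natural unit of height, $h$ is the half-width of a well, and $\zeta$ is a small tolerance in the net-cost. Let $\mathcal C=\{N/4,\dots,3N/4\}^2$ be the central square.

### 3.1. The good squares

By Lemmas 3–5 and Markov's inequality, there are an absolute constant $A_0$ and, for each scale, a deterministic $L$-grid with the following property. Put $H=A_0N^{2/3}$. With probability at least $0.9$,

$$\max|U|\le H/2,\qquad \|S\|\le H\text{ for all }S\text{ of deficit at most }N^{4/3},\qquad\sum_Q(\operatorname{osc}_{\partial Q}U)^2\le Cnu^2.\tag{11}$$

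Fix these grids. Choose an absolute integer $A_1$ so that, under (11), at most $n/50$ squares have $\operatorname{osc}_{\partial Q}U>(A_1-1)u$.

Let $j(Q)=\lfloor U(x_Q)/u\rfloor$, where $x_Q$ is the lower left corner of $Q$. Along each row of squares, $j$ starts from $0$ outside the domain. Under (11), the absolute increments in all rows total at most $Cn$. So the function $j$ belongs to a deterministic family of at most $e^{C_0n}$ functions, with $C_0$ absolute.

For integers $j$ and $A_2$, set

$$y^-=(j-A_1-1)u,\qquad y^+=(j+A_1)u,\qquad a=y^++(A_2+1)u.$$

Define a well and a ramp by
$$v(z)=(1-|z-a|/h)^+,\qquad\varrho(z)=\big((z-a)/h+3\big)^+\wedge1.$$
For a surface $S$, put

$$\nu(S)=\sum_{x\in Q^\circ}v(S(x)),\qquad r(S)=\sum_{x\in Q^\circ}\varrho(S(x)).$$

Note that $\nu(S)$ is at most the number of columns of $Q^\circ$ with $|S-a|\le h$. Also, $r(S)$ is at least the number of columns of $Q^\circ$ with $S\ge a-2h$.

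Given $\delta>0$, call the pair $(Q,j)$ *regular* if the following hold.

- **(R1)** $|U_Q^{y}-y|\le A_2u$ on $Q$ for $y=y^\pm$.
- **(R2)** Some $T$ on $Q$ with rim value $y^-$ satisfies $W_Q(T)\ge G_Q(y^-)-\delta L^2/h$ and $|T-a|\le L^2$. It also satisfies $T\ge a+h$ in all but $\delta L^2$ columns of $Q^\circ$.
- **(R3)** Some $T'$ on $Q$ with rim value $y^-$ satisfies $W_Q(T')\ge G_Q(y^-)-A_2L^2/h$ and $\nu(T')\ge L^2/4$.
- **(R4)** The Gaussian variables $\sum_{Q^\circ}\int v'\,dB_x$ and $\sum_{Q^\circ}\int\varrho'\,dB_x$ are within $A_2$ standard deviations of $0$.

**Lemma 6.** *For each $\eta>0$ there is $A_2$ with the following property. For each $\delta\in(0,1/4)$ there is $\rho\in(0,1/4]$ such that, for large $L$, each pair is regular with probability at least $1-\eta$.*

*Proof.* Lemma 3 gives (R1), and (R4) is immediate. Choose $\chi$ so that its rescaling to $Q$ equals $1$ in all but $\delta L^2/2$ columns. Measure heights from $y^-$.

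For (R2), shear by $\varphi=(a+2u-y^-)\chi$, and take $f$ from Lemma 4(b) for the sheared noise, with $\|f\|\le\sqrt\delta\,u/2$. Put $T=y^-+\varphi+f$. We have $|f|>u$ in at most $\delta L^2/4$ columns, and $|f|\le L\|f\|$ everywhere. By (5) and (6), the deficit of $T$ in $Q$ is at most $KL^{4/3}=K\rho L^2/h$, where $K$ does not depend on $\rho$ or $L$. This is at most $\delta L^2/h$ for small $\rho$.

For (R3), repeat the construction with $\varphi=(a-y^-)\chi$ and $\|f\|\le h/8$. Then $|f|>h/2$ in at most $L^2/16$ columns, so $\nu(T')\ge L^2/4$. The deficit is at most $(8A+K\rho)L^2/h$, where $A$ comes from Lemma 4 and depends only on $\eta$. It suffices to take $A_2\ge8A+1$ and $\rho$ small. ∎

Regularity of $(Q,j)$ depends only on the columns of $Q^\circ$, so it is independent for different squares. Consider the event that some function $j$ in our family makes $n/50$ of the squares in $\mathcal C$ irregular. Its probability is at most $e^{C_0n}2^n\eta^{n/50}$. Fix an absolute $\eta$ that makes this at most $0.1$. This fixes $A_2$ as an absolute constant.

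Call a grid square $Q\subseteq\mathcal C$ *good* if all of the following hold:

- the event (11) occurs;
- $\operatorname{osc}_{\partial Q}U\le(A_1-1)u$;
- $(Q,j(Q))$ is regular;
- every surface of deficit at most $\zeta$ is at least $U-u$ on $\partial Q$.

By Lemma 2, the last condition fails with probability at most $CL\zeta u^{-2}\log N=CL^{-2/15}\log N=o(1)$. At least $n/5$ grid squares lie in $\mathcal C$. So the expected number of good squares is at least $0.8(n/5-n/25)-o(n)$. Lemma 1(a) and (R1) confine $U$ on each of them. We record these facts.

**Lemma 7.** *For large $N$, the expected number of good squares at each scale is at least $n/10$. On a good square, with $j=j(Q)$, we have $y^--A_2u\le U\le a-u$.*

### 3.2. Construction of the traps

Fix a target $M\ge1$. Define, in this order,

$$\varepsilon=\frac1{20M},\qquad\tau=\min\Big\{1,\frac\mu{36}\Big\},\qquad I=\Big\lceil\frac{4A_2+8}\tau\Big\rceil,\qquad t_*=I\tau,$$

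$$\varepsilon_1=\frac{\min\{\varepsilon,\tau\}}{4t_*},\qquad\omega=\frac{\varepsilon_1\tau}{3t_*^2},\qquad\kappa=\frac{\omega^I}{2t_*},\qquad\delta=\varepsilon_1\kappa.$$

Take $\rho$ from Lemma 6. None of these constants depends on $J$ or $N$.

A *cell* of scale $L$ is a pair $(Q,a)$, where $Q\subseteq\mathcal C$ is a grid square, $a\in u\mathbb Z$, and $|a|\le H$. The cell *attracts* a surface $S$ *with margin* $s\ge0$ if there is a surface $S'$ that satisfies the three conditions below. Here $m=\#\{x\in Q^\circ:|S'(x)-a|\le h\}$.

- **(T1)** $S'=S$ outside $Q^\circ$, $|S'|\le|S|+H$, and $\|S\|\le H$.
- **(T2)** $m\ge\kappa L^2$ and $W(S)-W(S')+s\le\mu m/(6h)$.
- **(T3)** $\#\{x:\operatorname{dist}(x,Q)\le\sqrt L,\ |S(x)-a|\le2h\}\le\varepsilon m$.

In words, $S$ barely visits the cell, but a cheap local change places $m$ of its columns there. We call $m$ the *yield*.

A cell is a *trap* if it attracts $U$ with margin $0$. It is a *firm trap* if it attracts every surface of deficit at most $\zeta$ with margin $\zeta$. These notions apply to any realization of the noise, and they are unchanged when a constant is added to $W$. The definitions give the following stability property.

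**Observation 1.** If $|W'-W|\le\zeta/2$ on all surfaces, then every firm trap of scale $L$ for $W'$ is a trap for $W$.

Now fix a good square $Q$ and its height $a$. Dig a well by setting

$$W_t(S)=W(S)+\frac{t\,\nu(S)-r(S)}h.\tag{12}$$

**Lemma 8.** *For large $N$ and every good square $Q$, there is $t\in\{-\tau,0,\dots,(I-2)\tau\}$ such that $(Q,a)$ is a firm trap for $W_t$.*

*Proof.* By (11), $|a|\le H$, so $(Q,a)$ is a cell. By Lemma 7, $\nu$ and $r$ vanish on every surface below $U$. Thus $g(t)=\max W_t-G$ is nonnegative, and $g(0)=0$.

*Step 1: choice of the depth.* Insert $T'$ into $U$ by Lemma 1(b). By (R3),
$$g(t_*)\ge(t_*/4-A_2-1)L^2/h\ge L^2/h.$$
Let $i\in\{1,\dots,I\}$ be the least index with $g(i\tau)\ge\omega^{I-i}L^2/h$. Put $\gamma=\omega^{I-i}$ and $t=(i-2)\tau$. Then

$$g(t+\tau)\le\omega\gamma L^2/h,\qquad g(t+2\tau)\ge\gamma L^2/h.$$

Let $S_1$ maximize $W_{t+2\tau}$, and put $\nu_1=\nu(S_1)$. Since $W(S_1)\le G$ and $g\ge0$,

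$$\nu_1\ge\gamma L^2/t_*\ge2\kappa L^2,\qquad W_t(S_1)\ge G-2\tau\nu_1/h.\tag{13}$$

*Step 2: near-optimal surfaces mostly avoid the well.* Let $S$ be any surface with $W_t(S)\ge\max W_t-\zeta$. Evaluating $W_{t+\tau}$ at $S$ gives $\tau\nu(S)\le\omega\gamma L^2+h\zeta$. From $W(S)\le G$ we get $r(S)\le t_*\nu(S)+h\zeta$. Since $h\zeta=o(L^2)$,

$$r(S)\le3t_*\omega\gamma L^2/\tau\le\varepsilon_1\nu_1.\tag{14}$$

Inequality (2) for $W_t$ gives
$$W(S\wedge U)=W_t(S\wedge U)\ge W_t(S)+G-\max W_t\ge G-\zeta.$$
As $Q$ is good, it follows that $S\ge U-u\ge y^-$ on $\partial Q$. The same argument for $W_{t+2\tau}$ gives $S_1\ge y^-$ on $\partial Q$. Finally, the $W$-deficit of $S$ is at most $\zeta+t_*L^2/h\le N^{4/3}$. So $\|S\|\le H$ by (11).

*Step 3: localization of $S_1$.* Let $T$ be as in (R2), and put $S_2=S_1\wedge T$ on $Q$. Its rim value is $y^-$. Replacing $S_1$ by $S_1\vee T$ inside $Q$ cannot raise $W$ above $G$. Hence (2) gives
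$$W_Q(S_2)\ge W_Q(T)+W(S_1)-G.$$
Also, $r(S_2)\le r(S_1)$. Wherever $T\ge a+h$ we have $v(S_2)=v(S_1)$, so $|\nu(S_2)-\nu_1|\le\delta L^2$.

Write $W_{t,Q}$ for $W_Q$ with the extra terms of (12). By (R2) and (13),

$$W_{t,Q}(S_2)\ge G_Q(y^-)-\frac{2\tau\nu_1+(t_*+1)\delta L^2}h.\tag{15}$$

*Step 4: the local change.* Let $S'=S\vee S_2$ in $Q$, and $S'=S$ elsewhere. Then (T1) holds, because $S\le S'\le S\vee T$ on $Q$ and $|T|\le H$.

The surface $S\wedge S_2$ has rim value $y^-$ and satisfies $\nu(S\wedge S_2)\le r(S)$. Therefore
$$W_{t,Q}(S\wedge S_2)\le G_Q(y^-)+t_*r(S)/h.$$
Both $\delta L^2$ and $h\zeta$ are at most $\varepsilon_1\nu_1$. So (2), (14) and (15) give

$$h\big(W_t(S)-W_t(S')+\zeta\big)\le2\tau\nu_1+(2t_*+2)\varepsilon_1\nu_1\le3\tau\nu_1.$$

A column with $|S_2-a|\le h$ counts toward the yield unless $S>a+h$ there. Hence
$$m\ge\nu(S_2)-r(S)\ge(1-2\varepsilon_1)\nu_1\ge\nu_1/2\ge\kappa L^2.$$
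Since $3\tau\nu_1\le6\tau m\le\mu m/6$, condition (T2) holds for $W_t$ with margin $\zeta$. The count in (T3) is at most $r(S)+O(L^{3/2})\le2\varepsilon_1\nu_1\le\varepsilon m$. ∎

### 3.3. Using the traps of many scales together

Two cells $(Q,a)$ and $(Q',a')$ of different scales *conflict* if $Q\cap Q'\ne\emptyset$ and $|a-a'|\le\frac32(h+h')$. Let $\mathfrak m$ be the largest total yield of a conflict-free family of traps.

**Lemma 9.** *For a sufficiently large constant $J$ and all large admissible $N$, we have $\mathbb E\,\mathfrak m\ge MN^2$.*

*Proof.* Suppose that $\mathbb E\,\mathfrak m<MN^2$. Scan the traps from the largest scale to the smallest, and keep each one that conflicts with no trap kept earlier. Let $Y$ be the union, over the kept traps, of the sets of columns counted in (T3) for $S=U$. Then $|Y|\le\varepsilon\mathfrak m$, so $\mathbb E|Y|\le N^2/20$. By Lemma 7, at each scale the expected number of good squares not contained in $Y$ is at least $n/20$.

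Let $Q$ be such a square, with height $a$. We claim that $(Q,a)$ conflicts with no trap of a larger scale. Such a trap would either be kept or conflict with a kept trap of a still larger scale. In either case, let $(\tilde Q,\tilde a)$ be the kept trap, and let $\tilde L$ be its scale. All smaller scales are at most $\tilde L^{1/10}$, and $|U-a|\le Cu$ on $Q$. So every $x\in Q$ satisfies

$$\operatorname{dist}(x,\tilde Q)\le C\tilde L^{1/10}\le\tilde L^{1/2},\qquad|U(x)-\tilde a|\le\tfrac32\tilde h+C\tilde L^{1/15}\le2\tilde h.$$

This would give $Q\subseteq Y$, which proves the claim.

Call a firm trap *exposed* if it conflicts with no firm trap of a larger scale. Take $t$ from Lemma 8. For every larger scale $\tilde L$,
$$|W_t-W|\le(t_*+1)L^{4/3}/\rho\le\tilde L^{1/5}/2.$$
By Observation 1, the firm traps of larger scales for $W_t$ are traps for $W$. By the claim, $(Q,a)$ is an exposed trap for $W_t$.

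We now transfer this conclusion to the unmodified noise. Fix $Q$, $j$ and $t$. Let $\mathcal A_{Q,j,t}$ be the event that $Q$ is good, $Q\not\subseteq Y$, $j(Q)=j$, and Lemma 8 selects $t$. Passing from $W$ to $W_t$ adds the deterministic function $V=(tv-\varrho)/h$ to $B_x$ for each $x\in Q^\circ$. Its squared Cameron–Martin norm is

$$\sum_{x\in Q^\circ}\int(V')^2\le\frac{(2t_*^2+1)L^2}{h^3}=\frac{2t_*^2+1}{\rho^3}.$$

This bound is the same on every scale. By (R4), the Cameron–Martin density is at least a constant $q_0>0$ on $\mathcal A_{Q,j,t}$, where $q_0$ depends only on $A_2$, $t_*$ and $\rho$. Thus

$$\mathbb P\big((Q,a)\text{ is an exposed trap}\big)\ge\frac{q_0}I\sum_t\mathbb P(\mathcal A_{Q,j,t}).$$

Sum over $Q$ and $j$. At each scale, the expected number of exposed traps is at least $q_0n/(20I)$. The exposed traps of all scales form a conflict-free family, and each has yield at least $\kappa L^2$. Hence
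$$\mathbb E\,\mathfrak m\ge Jq_0\kappa N^2/(20I).$$
For $J\ge20IM/(q_0\kappa)$, this contradicts our assumption. ∎

We next convert yield into net-cost. For a flat boundary at height $z$, put

$$F(z)=\max\Big\{W(S)+\sum_{x\in\mathcal C}b(S(x)-z):\ \|S\|\le2H\Big\}.$$

Take a conflict-free family of total yield $\mathfrak m$. For each $z$, apply to $U$ the local changes of those traps with $|z-a|\le\frac32h$. If two of these traps have the same scale, they lie over different squares, since $3h<u$. If they have different scales, they lie over disjoint squares. So the changes affect disjoint, nonadjacent sets of columns, and their losses add. If at least one change is made, the resulting surface has norm at most $2H$ by (T1).

Now integrate over $z$. As $w\le h/2$, a trap of yield $m$ earns at least $\mu m$ from the boundary. By (T2), it loses at most $3h\cdot\mu m/(6h)$. Therefore

$$\int_{-2H}^{2H}(F(z)-G)^+\,dz\ge\mu\,\mathfrak m/2.\tag{16}$$

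**Lemma 10.** *For all $K,K'>0$ there are arbitrarily large powers of two $N$ with the following property. With probability at least $0.99$, some surface $T$ satisfies*

$$W(T)+\sum_{x\in\mathcal D^\circ}b\big(T(x)-KN^{2/3}\big)\ge G+K'N^{4/3}.$$

*Proof.* By (16) and Lemma 9, some deterministic $z\in[-2H,2H]$ satisfies
$$\mathbb E(F(z)-G)^+\ge\frac{\mu M}{8A_0}N^{4/3}.$$
Both $F(z)$ and $G$ have standard deviation at most $CN^{4/3}$. For $F(z)$ this follows from concentration. For $G$ it follows from the Poincaré inequality and Lemma 3. So for large $M$, Chebyshev's inequality gives
$$F(z)\ge G+\Big(\frac{\mu M}{8A_0}-C\Big)N^{4/3}$$
with probability at least $0.995$.

Choose $\chi$ whose rescaling equals $1$ on $\mathcal C$, and let $\varphi(x)=(KN^{2/3}-z)\chi(x/N)$. Let $f$ attain $F(z)$ for the sheared noise $B^\varphi$, and put $T=f+\varphi$. With probability at least $0.995$ we have $\|U\|\le CN^{2/3}$. On this event, (5) and (6) show that the shear loses at most $C_KN^{4/3}$, where $C_K$ does not depend on $M$. Take $M$ large. ∎

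### 3.4. From one square to the whole domain

From now on $N$ is an arbitrary large integer. Let $G_b$ be the maximum of $W(S)+\sum_{\mathcal D^\circ}b(S(x))$.

**Lemma 11.** *There is $p_0>0$ such that $\mathbb EG_b-\mathbb EG\ge p_0N^2$ for all large $N$.*

*Proof.* Let $A=A(0.01)$ be the constant of Lemma 4. Let $L$ be a large power of two, and again put $u=L^{2/3}$ and $n=(N/L)^2$.

By Lemma 5 and Markov's inequality, there is an absolute constant $A_3$ with the following property. Whenever $\|f\|\le u$ and $[f]\le A$, some $L$-grid has at most $n/10$ squares with $\max_{\partial Q}|f|>A_3u$. By Lemma 3, there is an absolute constant $A_4$ such that $U_Q^y\le y+A_4u$ with probability at least $0.99$.

Fix $L$ by applying Lemma 10 to a square of side $L$, with $K=2A_3+A_4+1$ and $K'=2A+4$. Take it so large that $u>\max\{A,w\}$. Put

$$y_0=-(A_3+A_4+1)u,\qquad y_1=y_0-A_3u=-Ku,\qquad y_2=y_0+A_3u.$$

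Let $\varphi=y_0$ on $\mathcal D^\circ$. With probability at least $0.98$, we have $[U]\le A$, and Lemma 4(b) with $h=u$ supplies a surface $f$ for the noise $B^\varphi$. Since $L$ is fixed, $\mathcal E(\varphi)=O(N)$. Also $\mathcal E(f),\mathcal E(U)\le A^2N^2$. By (5) and the Cauchy–Schwarz inequality, the surface $S=f+\varphi$ has deficit at most $AN^2/u+o(N^2)$. Moreover, in some $L$-grid, all but $n/10$ of the squares inside $\mathcal D^\circ$ satisfy $y_1\le S\le y_2$ on their rims.

Call a square *favorable* if $U_Q^{y_2}\le-u$ and some $T_Q$ with rim value $y_1$ satisfies
$$W_Q(T_Q)+\sum_{x\in Q^\circ}b(T_Q(x))\ge G_Q(y_1)+K'L^{4/3}.$$
Within one grid these events are independent, and each has probability at least $0.98$. There are only $L^2$ grids. So with probability tending to one, every grid has at least $0.9n$ favorable squares inside $\mathcal D^\circ$.

Consequently, with probability at least $1/2$, at least $n/2$ squares of our grid are favorable and satisfy the rim condition. In each of them, first replace $S$ by a maximizer of $W_Q$ with the same rim values. By Lemma 1(a), the new surface is at most $-u$ on $Q$, so it lies below the support of $b$. Then replace it by its maximum with $T_Q$. This collects the whole on-surface cost of $T_Q$. By Lemma 1(b), the gain in the square is at least $K'L^{4/3}$. Hence

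$$G_b-G\ge(K'/2-A)N^2/u-o(N^2)\ge N^2/u.$$

Since $G_b\ge G$ always, we may take $p_0=1/(2u)$. ∎

**Theorem 1.** *Let $\sigma,\alpha>0$, and let $b\ge0$ be continuous, supported in $[-w,w]$, and not identically zero. There is $p>0$ such that the following holds for every boundary $\psi$ of bending at most $p$. With probability $1-O(N^{-2/3})$, the surface $S$ that maximizes $\beta$ subject to $S=\psi$ on $\partial\mathcal D$ satisfies*

$$\#\{x\in\mathcal D^\circ:\ |S(x)-\psi(x)|\le w\}\ge pN^2,$$

*and the on-surface cost raises the optimal net-cost by at least $pN^2$. The constants depend only on $b$, $\sigma$ and $\alpha$.*

*Proof.* We keep the normalization $\sigma=\alpha=1$. Since $\bar\psi$ is harmonic, $\mathcal E(f,\bar\psi)=0$ for every $f$ that vanishes on the rim. Shearing by $\bar\psi$ therefore changes the objective only by a constant. So we may assume that $\psi$ vanishes on $\partial\mathcal D$ and that $\mathcal E(\psi)\le pN^2$.

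Put $\bar b=\max b$, and let $S^*$ attain $G_b$. Its deficit is at most $\bar bN^2$. Apply (4) to $S^*$ with $\varphi=\psi/\sqrt p$ and take expectations. This gives
$$\mathbb E\,\mathcal E(S^*,\psi)\le(\bar b+1)\sqrt p\,N^2.$$
Now compute $S^*$ from the noise $B^\psi$, and use $S^*+\psi$ as a competitor for $\beta$. By (3) and Lemma 11, for small $p$,

$$\mathbb E\max\beta-\mathbb EG\ge\big(p_0-(\bar b+1)\sqrt p-p/2\big)N^2\ge p_0N^2/2.$$

By (1) and the Poincaré inequality, $\max\beta$ and $G$ both have variance $O(N^{10/3})$. So $\max\beta-G\ge p_0N^2/4$ with probability $1-O(N^{-2/3})$.

The optimal surface has $W(S)\le G$, so its total on-surface cost is at least $p_0N^2/4$. Each column contributes at most $\bar b$, and it contributes only if $|S(x)-\psi(x)|\le w$. Decreasing $p$ if necessary completes the proof. ∎

## 4. Conclusion

For anchored 3-D surfaces with real heights and a quadratic smoothness penalty, Gaussian regional noise cannot detach the optimum from a sufficiently flat boundary, however faint the boundary is. This settles, at zero temperature, the marginal random-field case described by Hwa and Nattermann [7].

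Three questions remain open here. First, our constant $p$ is extremely small, and we have not determined its true dependence on $\mu$. Second, we prove contact in a positive fraction of the columns, but we give no bound on the positioning error in the others. Third, the shear identity uses the quadratic penalty and real heights. Extending the theorem to the integer heights and hard smoothness constraints of Ref. [12] would require a substitute for it.
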